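# Linear Matroid Intersection with Inaccurate Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a matroid intersection problem on $m$ pairs, where one or both matroids are given by real matrices of norm at most one. Let $\mu_\epsilon$ be the least value to which a perturbation of norm at most $\epsilon$ can reduce the maximum cardinality of a matching. For rational data, $\epsilon\le 1/10$ and an integer $C\ge5$, we compute a number $K$ with $\mu_\epsilon\le K\le\mu_\eta/(1-16/C^2)$, where $\eta=\epsilon^C/\sqrt m$. The time is polynomial in $C$ and the input size. Hence the distance to the nearest instance with no matching of cardinality $k$ can be estimated within a power $O(\sqrt k)$ and a factor $\sqrt m$. Exhibiting a matching cannot guarantee a power below $k$. The error term $1/C^2$ is best possible, up to a constant factor, when one matroid is given by an independence oracle. For explicit matrices, estimating the distance within any fixed power below two is NP-hard. Assuming the Unique Games Conjecture, the same holds for every fixed power.

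## 1. Introduction.

Gabow and Xu [GX] give fast algorithms for linear matroid intersection and apply them to electrical networks and dynamic systems. Part of their motivation is that a discrete analysis suffers less from rounding and inaccurate data than a numerical one. Yet a linear matroid is specified by a matrix, and the algorithms treat its entries as exact. So do later algorithms, including those that find only a nearly maximum matching [T]. This paper asks how large an error in the matrices the answer can tolerate, and whether that tolerance can be computed.

To state the question, call a matroid *numerical* if it is represented by a real matrix that is subject to error. Such a matrix is scaled to have spectral norm at most one. Call a matroid *exact* if it is fixed; it may be any matroid, given by an independence oracle. An instance consists of matroids $\mathbf M_0,\mathbf M_1$, at least one of them numerical. Their elements are grouped into $m$ pairs, each having one element from each matroid. A *matching* is a set of pairs that is independent in both. Define

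- $\mu_\epsilon$ to be the minimum, over all perturbations of norm at most $\epsilon$ to each numerical matrix, of the maximum cardinality of a matching;
- $\delta_k=\min\{\epsilon\mid\mu_\epsilon<k\}$, the *distance to deficiency*, for $k\ge1$.

Thus $\mu_\epsilon$ is nonincreasing in $\epsilon$. The quantity $1/\delta_k$ is a condition number in the sense of Demmel [D]. Its logarithm is the number of accurate digits needed to guarantee a matching of cardinality $k$.

For a single matrix the corresponding distance is the $k^{th}$ singular value. Some $k$ columns certify it within a polynomial factor [GE]. One might expect a well-chosen matching to certify $\delta_k$ in the same way. This fails: Section 3 gives an instance with $\delta_k>\epsilon$ whose only matching of cardinality $k$ is destroyed by a perturbation of norm $(3\epsilon)^k$. The instance survives because the perturbation creates another matching.

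Our algorithm does not look for a matching. Given rational data, $\epsilon\le1/10$ and an integer $C\ge5$, it finds a number $K$ with

$$\mu_\epsilon\le K,\qquad (1-16/C^2)K\le\mu_\eta,\qquad\text{where }\eta=\epsilon^C/\sqrt m.$$

Taking $C=\lceil5\sqrt k\,\rceil$, it decides between $\delta_k\le\epsilon$ and $\delta_k>\eta$. So it loses a power $O(\sqrt k)$ where matchings lose a power $k$. (If $\epsilon\le1/m$, the factor $\sqrt m$ can be absorbed by increasing $C$ by one.)

We give three lower bounds.

- Suppose one matroid is given by an oracle. For fixed $C$, replacing $16/C^2$ by anything below $1/(8C^2)$, with $\eta=\epsilon^C$, requires exponentially many queries. For fixed $\alpha>0$, estimating $\delta_k$ within the power $k^{1/5-\alpha}$ requires superpolynomially many. Both statements hold however small $\epsilon$ is.
- For explicit matrices, estimating $\delta_k$ within a fixed power below two is NP-hard.
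- Assuming the Unique Games Conjecture, this extends to every fixed power.

We leave open the best power between $k^{1/5}$ and $k^{1/2}$, and the corresponding questions for weighted matching.

We know of no previous approximation algorithm or hardness result for $\delta_k$. The closest notion is Vaz and Davison's measure of the distance to a decentralized fixed mode of a control system [VD]. It too is a minimum of singular values over exponentially many subsets. Work on determinant and eigenvalue maximization under matroid constraints [NS, BLPST, BLS] seeks one good base, so the example above limits what it can say about $\delta_k$.

Several of our ingredients are known. The logarithm of a determinant is a standard surrogate for rank [FHB], and it is submodular [FG]. Exponential column scalings appear in [HM, NS]. Subgradient steps on changing or approximately submodular functions are used in [HK, EJ]. The new step is to let a single vector determine both the column scaling and the sets to be examined. This reduces the error from $1/C$ to $1/C^2$ (Lemma 2.2). The lower bounds combine a new numerical gadget with the hidden-set method of [GHIM, SF] and the hypercube test of [CKKRS].

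The rest of this section fixes notation and gives a formula for $\mu_\epsilon$. Section 2 presents the algorithm. Sections 3 and 4 prove the lower bounds, for oracles and for explicit matrices respectively. Section 5 applies the algorithm to mixed matrices.

The set of pairs is $P$, and $[i..j]$ denotes an interval of integers. $\mathbf A_X$ consists of the columns of $\mathbf A$ indexed by $X$. The $i^{th}$ largest singular value is $\sigma_i$ and the $i^{th}$ largest eigenvalue is $\lambda_i$; both are zero if $i$ exceeds the dimension. The positive semidefinite order is $\preceq$. The *numerical rank* $r_\epsilon(\mathbf A)$ is the number of singular values greater than $\epsilon$.

We use the Courant–Fischer theorem and three standard facts [HJ]. Appending a column increases $r_\epsilon$ by zero or one. The function $r_\epsilon$ is additive over the blocks of a block diagonal matrix. Finally $r_\epsilon(\mathbf A)$ is the least rank of a matrix within distance $\epsilon$ of $\mathbf A$, attained by deleting the singular values that are at most $\epsilon$.

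### 1.1. The Cut Formula.

For $X\subseteq P$ let $r_i^\epsilon(X)=r_\epsilon((\mathbf A_i)_X)$ if $\mathbf M_i$ is numerical with matrix $\mathbf A_i$. If $\mathbf M_i$ is exact let $r_i^\epsilon(X)$ be the rank of $X$. The *cut value* of $X$ is

$$g_\epsilon(X)=r_0^\epsilon(X)+r_1^\epsilon(P-X).$$

**Lemma 1.1.** $\mu_\epsilon=\min_X g_\epsilon(X)$.

**Proof.** By Edmonds' theorem [E], the maximum cardinality of a matching is the minimum over $X$ of the rank of $X$ in $\mathbf M_0$ plus the rank of $P-X$ in $\mathbf M_1$. Interchange this minimum with the minimum over perturbations. For fixed $X$ the best perturbation gives $g_\epsilon(X)$. ∎

So a set $X$ describes a perturbation, obtained by truncating the singular values of the corresponding submatrices. The difficulty is that $g_\epsilon$ need not be submodular when $\epsilon>0$.

## 2. The Estimation Algorithm.

This section presents the algorithm and its analysis. Fix $0<\epsilon\le1/10$ and an integer $C\ge5$. Set

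$$\ell=\ln(1/\epsilon),\qquad\Lambda=\epsilon^{-C},\qquad\eta=\epsilon^C/\sqrt m.$$

Note that $\ln\Lambda=C\ell>8$.

We first define a family of submodular substitutes for numerical rank. Consider one numerical matroid, with matrix $\mathbf A$ and columns $a_e$. Given $y\in[0,1]^P$, define

$$\mathbf G_X=\sum_{e\in X}\Lambda^{y(e)}a_ea_e^T,\qquad\mathbf G=\mathbf I+\mathbf G_P,\qquad f_y(X)=\log_\Lambda\frac{\det(\mathbf G+(\Lambda-1)\mathbf G_X)}{\det\mathbf G}.$$

Let $\nu_i(X)=\lambda_i(\mathbf G^{-1/2}\mathbf G_X\mathbf G^{-1/2})$. These numbers lie in $[0,1]$, at most $m$ of them are nonzero, and

$$f_y(X)=\sum_i\phi(\nu_i(X)),\qquad\text{where }\phi(\nu)=\log_\Lambda(1+(\Lambda-1)\nu).\tag{1}$$

The first lemma says that no member of the family overestimates $r_\eta$ by much.

**Lemma 2.1.** (a) $f_y$ is submodular, and adding one element to $X$ increases $f_y(X)$ by an amount in $[0,1]$.

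(b) $f_y(X)\le r_\eta(\mathbf A_X)+1/8$ for every $X$.

**Proof.** (a) By the formula for a rank one update of a determinant, adding $e\notin X$ increases $f_y$ by

$$\phi\bigl(\Lambda^{y(e)}a_e^T(\mathbf G+(\Lambda-1)\mathbf G_X)^{-1}a_e\bigr).$$

The argument of $\phi$ is nonnegative and does not increase as $X$ grows. It is at most one because $\mathbf G\succeq\Lambda^{y(e)}a_ea_e^T$.

(b) Since $\mathbf G\succeq\mathbf I$, we have $\nu_i(X)\le\lambda_i(\mathbf G_X)\le\Lambda\sigma_i(\mathbf A_X)^2$. Every term of (1) is at most one. Also $\phi(\nu)\le\Lambda\nu/\ln\Lambda$, so a term with $\sigma_i(\mathbf A_X)\le\eta$ is at most $\Lambda^2\eta^2/\ln\Lambda\le1/(8m)$. ∎

In the other direction, a singular value near $\epsilon$ may contribute only $1-\Theta(1/C)$ to (1). The key property concerns the level sets

$$Z_\theta=\{e\mid y(e)>\theta\}.$$

As $\theta$ decreases, the columns already in $Z_\theta$ quickly come to outweigh those outside it. So each singular value is noticeably undercounted only on an interval of length $O(1/C)$.

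**Lemma 2.2.** For any integer $K\ge0$,

$$\int_0^1f_y(Z_\theta)\,d\theta\ \ge\ \int_0^1\min\{K,r_\epsilon(\mathbf A_{Z_\theta})\}\,d\theta-\frac{4K}{C^2}.$$

**Proof.** Let $\theta_i$ be the supremum of the values $\theta\in[0,1]$ with $\sigma_i(\mathbf A_{Z_\theta})>\epsilon$, or zero if there are none. The integral on the right equals $\sum_{i\le K}\theta_i$. The terms of (1) are nonnegative. Hence it suffices to show, for each $i$, that

$$\int_0^{\theta_i}\phi(\nu_i(Z_\theta))\,d\theta\ \ge\ \theta_i-4/C^2.\tag{2}$$

Fix $\theta<\theta_i$ and write $Z=Z_\theta$. For $\theta<\theta'<\theta_i$ we have $\mathbf G_Z\succeq\Lambda^{\theta'}\mathbf A_{Z_{\theta'}}\mathbf A_{Z_{\theta'}}^T$. Letting $\theta'$ approach $\theta_i$ gives

$$\lambda_i(\mathbf G_Z)\ge\Lambda^{\theta_i}\epsilon^2.$$

Each column outside $Z$ has coefficient at most $\Lambda^\theta$ in $\mathbf G$, and $\|\mathbf A\|\le1$. Thus

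$$\mathbf G\preceq\mathbf G_Z+2\Lambda^\theta\mathbf I.$$

Apply the Courant–Fischer theorem to the quotient $v^T\mathbf G_Zv/v^T\mathbf Gv$, on the span of the first $i$ eigenvectors of $\mathbf G_Z$. The last two relations give

$$1/\nu_i(Z)\le1+2\epsilon^{-2}\Lambda^{\theta-\theta_i}.$$

For $\nu\in(0,1]$ we have $1+(\Lambda-1)\nu\ge\Lambda\nu$, so $\phi(\nu)\ge1-\log_\Lambda(1/\nu)$. Substitute $s=(\theta_i-\theta)\ln\Lambda$ and put $B=\ln(2/\epsilon^2)$. The integral in (2) is then at least

$$\theta_i-\frac1{(C\ell)^2}\int_0^\infty\ln(1+e^{B-s})\,ds.$$

Since $\ln(1+e^z)\le\max\{z,0\}+e^{-|z|}$, the last integral is at most $B^2/2+2$. This is at most $4\ell^2$, because $B=2\ell+\ln2$ and $\ell\ge\ln10$. Inequality (2) follows. ∎

Now consider both matroids. Let $f_y^i$ be the above function for $\mathbf M_i$ if that matroid is numerical, and its rank function if it is exact. In the exact case both lemmas hold trivially, with rank in place of numerical rank. As in weight splitting for matroid intersection, the second matroid receives the complementary vector $1-y$:

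$$F_y(X)=f_y^0(X)+f_{1-y}^1(P-X).$$

This function is submodular by Lemma 2.1(a).

**procedure** *estimate.*

Initialize $y(e)\leftarrow1/2$ for every pair $e$. Execute the following two steps $16m^2+1$ times. Then return the smallest cut value $K$ found in any Scan Step, together with its set.

*Scan Step.* Order the pairs as $e_1,\dots,e_m$ so that $y$ is nonincreasing. For $i\in[0..m]$ let $X_i=\{e_1,\dots,e_i\}$ and compute $g_\epsilon(X_i)$.

*Adjust Step.* Define $x(e_i)=F_y(X_i)-F_y(X_{i-1})$. For each $e$ compute $\tilde x(e)\in[-1,1]$, a multiple of $1/(8m)$ within $1/(8m)$ of $x(e)$. Replace $y(e)$ by the point of $[0,1]$ closest to $y(e)-\tilde x(e)/(8m)$. ∎

The values $\tilde x(e)$ exist because Lemma 2.1(a) gives $|x(e)|\le1$.

**Lemma 2.3.** The value returned satisfies $(1-8/C^2)K<\mu_\eta+1/2$.

**Proof.** Suppose not. Choose $X^*$ with $g_\eta(X^*)=\mu_\eta$, and let $\chi$ be its incidence vector. Consider any iteration. The vector $x$ is the greedy vector of the submodular function $F_y$, so it satisfies [E, L]

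$$F_y(\emptyset)+x\cdot\chi\le F_y(X^*),\qquad F_y(\emptyset)+x\cdot y=\int_0^1F_y(Z_\theta)\,d\theta.$$

Lemma 2.1(b) gives $F_y(X^*)\le\mu_\eta+1/4$.

Each $Z_\theta$ is one of the sets of the Scan Step, so $g_\epsilon(Z_\theta)\ge K$. Hence

$$\min\{K,r_0^\epsilon(Z_\theta)\}+\min\{K,r_1^\epsilon(P-Z_\theta)\}\ge K.$$

For all but finitely many $\theta$, the set $P-Z_\theta$ is the level set of $1-y$ at $1-\theta$. Applying Lemma 2.2 to both matroids therefore gives

$$\int_0^1F_y(Z_\theta)\,d\theta\ge(1-8/C^2)K\ge\mu_\eta+1/2.$$

We conclude that $x\cdot(y-\chi)\ge1/4$, and so $\tilde x\cdot(y-\chi)\ge1/8$. Projecting onto $[0,1]^P$ does not increase the distance to $\chi$. Thus the Adjust Step decreases $\|y-\chi\|^2$ by at least

$$\frac2{8m}\cdot\frac18-\frac m{64m^2}=\frac1{64m}.$$

Initially $\|y-\chi\|^2=m/4$. This allows at most $16m^2$ iterations, a contradiction. ∎

To estimate the time, assume the matrices and $\epsilon$ are rational. The value $r_\epsilon(\mathbf A_X)$ is the number of positive eigenvalues of $\mathbf A_X^T\mathbf A_X-\epsilon^2\mathbf I$, which symmetric elimination finds exactly. Each $y(e)$ is a multiple of $1/(64m^2)$. The matrices in the definition of $f_y$ have eigenvalues in $[1,1+\Lambda^2]$. So polynomially many bits of the powers $\Lambda^{y(e)}$ and of the logarithms suffice to compute $\tilde x$. A rank in an exact matroid takes at most $m$ oracle calls.

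**Theorem 2.1.** Given rational matrices, a rational $0<\epsilon\le1/10$ and an integer $C\ge5$, a set $X$ can be found whose cut value $K=g_\epsilon(X)$ satisfies

$$\mu_\epsilon\le K,\qquad(1-16/C^2)K\le\mu_{\epsilon^C/\sqrt m}.$$

The algorithm is deterministic. Its time is polynomial in $C$ and the size of the input.

**Proof.** The first inequality is Lemma 1.1. The second is clear if $K\le\mu_\eta$. Otherwise $K-\mu_\eta\ge1$, and Lemma 2.3 gives

$$K-\mu_\eta<8K/C^2+1/2\le8K/C^2+(K-\mu_\eta)/2.$$

Thus $K-\mu_\eta<16K/C^2$. ∎

**Corollary 2.1.** Suppose an instance with rational matrices has a matching of cardinality $k$. Let $C=\lceil5\sqrt k\,\rceil$.

(a) For rational $0<\epsilon\le1/10$, in polynomial time one can either find a set $X$ with $g_\epsilon(X)<k$, or conclude that $\delta_k>\epsilon^C/\sqrt m$.

(b) In polynomial time one can find $d$ with $(d/10)^C/\sqrt m<\delta_k\le d$.

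**Proof.** (a) If $K\ge k$ then $\mu_\eta\ge(1-16/C^2)k>k-1$.

(b) Apply (a) with $\epsilon=10^{-1},10^{-2},\dots$ until the second alternative first occurs, and take $d=10\epsilon$. Then $\delta_k\le d$, by the previous trial or because $\delta_k\le1$. The second alternative must occur once $\epsilon<\delta_k$. By Lemma 1.1, $\delta_k$ is a nonzero singular value of a submatrix of the input. Hence $\log(1/\delta_k)$ is polynomially bounded. ∎

## 3. Lower Bound for General Matroids.

This section shows that the error term of Theorem 2.1 has the right order. We begin with the gadget, which is used again in Section 4.

Fix an integer $q\ge2$ and $0<t\le1/2$. Let $u_1,\dots,u_q$ be the unit vectors of $\mathbf R^q$, and let $u_0=0$. A *chain* is the matrix with the $2q$ columns

$$a_j=(tu_j-u_{j-1})/2,\qquad b_j=u_{j-1}/2,\qquad j\in[1..q].$$

The two columns $a_j,b_j$ form *level* $j$. We single out $q$ sets of columns, called *patterns*:

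$$Y_s=\{a_1,\dots,a_s,b_1,\dots,b_{s+1}\}\ \text{ for }s\in[1..q-1],\qquad Y_q=\{a_1,\dots,a_q,b_1\}.$$

**Lemma 3.1.** (a) A chain has norm at most one.

(b) The union of any $i$ levels has $r_{t/3}\ge i$.

(c) Each column of level $j$ is absent from exactly $j-1$ patterns.

(d) The values $r_{t^q}$ of the $q$ patterns sum to at most $q(q+1)/2-1$.

**Proof.** (a) The columns $a_j$ form a matrix of norm at most $3/4$, and the columns $b_j$ one of norm at most $1/2$.

(b) We have $(a_j+b_j)/\sqrt2=tu_j/\sqrt8$. So multiplying these levels on the right by a suitable matrix with $i$ orthonormal columns gives $i$ singular values equal to $t/\sqrt8>t/3$.

(c) Column $a_j$ is absent from $Y_1,\dots,Y_{j-1}$. Column $b_1$ is always present. For $j\ge2$, column $b_j$ is absent from $Y_1,\dots,Y_{j-2}$ and $Y_q$.

(d) For $s<q$, pattern $Y_s$ lies in the span of $u_1,\dots,u_s$. The nonzero columns of $Y_q$ are $a_1,\dots,a_q$, and $\sum_jt^{j-1}a_j=t^qu_q/2$. The coefficient vector has length at least one, so the $q^{th}$ singular value of $Y_q$ is less than $t^q$. ∎

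Let $\mathbf A_0$ be the block diagonal matrix formed from $N$ chains, and put $k=qN$. Identify each pair with its column. Let $P_j$ consist of the $2N$ columns at level $j$. Let $\mathbf U$ be the matroid in which $I$ is independent when $|I\cap P_j|\le N$ for all $j$.

**Lemma 3.2.** If $\mathbf M_1=\mathbf U$ is exact, then $\mu_{t/3}=k$.

**Proof.** Clearly $\mu_{t/3}\le k$. Take any $X$ and modify it one level at a time. If $|P_j-X|\ge N$, remove $P_j$ from $X$. The rank of $P-X$ in $\mathbf U$ does not change, and the numerical rank does not increase. Otherwise add $P_j$ to $X$. The rank in $\mathbf U$ decreases by $|P_j-X|$, and the numerical rank increases by at most that amount.

So $g_{t/3}$ is minimized by a union of levels. For a union of $i$ levels, Lemma 3.1(b) gives a cut value of at least $Ni+N(q-i)=k$. ∎

The example of the Introduction is the case $N=1$, $t=3\epsilon$. Here $\delta_k>\epsilon$. A matching of cardinality $k$ has one column from each level. Since $b_j$ is spanned by $a_1,\dots,a_{j-1}$, the only such matching is $\{a_1,\dots,a_k\}$. Its smallest singular value is less than $(3\epsilon)^k$.

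Next we hide a good cut in the exact matroid. Let $N=2q^2\beta$ for a positive integer $\beta$, so $k=2q^3\beta$. Assign patterns to the chains uniformly at random, using each pattern $N/q$ times. Let $X$ be the union of the assigned patterns, and let $D_j=P_j-X$. By Lemma 3.1(c), $D_j$ contains $N(j-1)/q$ columns $a_j$ and equally many columns $b_j$.

Form $\mathbf U_X$ from $\mathbf U$ by adding the conditions

$$|I\cap D_j|\le N(j-1)/q+\beta,\qquad j\in[1..q].$$

The constrained sets form a laminar family, so $\mathbf U_X$ is a matroid.

**Lemma 3.3.** (a) If $\mathbf M_1=\mathbf U_X$, then $\mu_{t^q}\le(1-1/(2q^2))k$.

(b) For any fixed set $I$, the probability that $I$ is independent in exactly one of $\mathbf U,\mathbf U_X$ is at most $2q\exp(-k/(8q^5))$.

**Proof.** (a) By Lemma 3.1(d),

$$g_{t^q}(X)\le\frac Nq\Bigl(\frac{q(q+1)}2-1\Bigr)+\frac{N(q-1)}2+q\beta=k-q\beta.$$

(b) We can assume $I$ is independent in $\mathbf U$. Fix $j$. The columns $a_j$ in $D_j$ form a uniformly random subset, of the stated size, of all $N$ columns $a_j$. The same holds for the columns $b_j$. Thus $|I\cap D_j|$ is a sum of two hypergeometric variables. Their means sum to $|I\cap P_j|(j-1)/q\le N(j-1)/q$.

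Hoeffding's inequality [H] states that the number of successes in at most $N$ draws without replacement exceeds its mean by $z$ or more with probability at most $\exp(-2z^2/N)$. For $z=\beta/2$ this equals $\exp(-k/(8q^5))$. Sum over the two variables and the $q$ levels. ∎

**Theorem 3.1.** Let $C$ be a positive integer, $k$ a positive multiple of $16C^3$, and $0<\epsilon\le1/9$. Consider instances with $2k$ pairs, where $\mathbf A_0$ is known and $\mathbf M_1$ is given by an independence oracle. Any randomized algorithm that distinguishes

$$\mu_\epsilon=k\qquad\text{from}\qquad\mu_{\epsilon^C}\le\Bigl(1-\frac1{8C^2}\Bigr)k$$

with probability at least $2/3$ makes at least $\exp(k/(256C^5))/(12C)$ queries in the worst case.

**Proof.** Take $q=2C$ and $t=3\epsilon$. Then $t\le\sqrt\epsilon$, so $t^q\le\epsilon^C$. By Lemmas 3.2 and 3.3(a), the algorithm must distinguish $\mathbf U$ from every $\mathbf U_X$.

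Suppose it makes at most $T$ queries. Fix its random choices; this fixes the queries it makes on $\mathbf U$. By Lemma 3.3(b) it behaves identically on $\mathbf U_X$, except with probability at most $2qT\exp(-k/(8q^5))$ over $X$. This quantity must be at least $1/3$. ∎

In the first case of the theorem $\delta_k>\epsilon$, and in the second $\delta_k\le\epsilon^C$. Taking $C$ about $k^{1/5-\alpha}$ gives the bound for $\delta_k$ stated in the Introduction.

## 4. Lower Bounds for Linear Matroids.

This section treats instances in which both matroids are given explicitly. The *power $C$ problem* has as input rational matrices, $k$, and a rational $\epsilon<1/m$. The task is to distinguish $\delta_k>\epsilon$ from $\delta_k\le\epsilon^C$.

It is convenient to let one Boolean variable control many elements. A *system* consists of a set $V$ of variables, a matrix $\mathbf A$ of norm at most one, and a matroid $\mathbf N$ that is a direct sum of parallel classes. Each column of $\mathbf A$ and each element of $\mathbf N$ is *owned* by one variable. For $S\subseteq V$ let $\mathbf A_S$ consist of the columns owned by $S$. Define

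$$h_\tau(S)=r_\tau(\mathbf A_S)+(\text{rank of the elements owned by }V-S),\qquad h_\tau^*=\min_Sh_\tau(S).$$

The following is a numerical version of the reduction from independent matching to intersection in [GX, Section 5].

**Lemma 4.1.** A system can be converted in polynomial time to an instance satisfying $\mu_{\tau/m}\ge h_\tau^*\ge\mu_\tau$ for all $\tau\ge0$. The number of pairs $m$ does not depend on the entries of $\mathbf A$, and $\mathbf M_1$ is an exact partition matroid.

**Proof.** For each column $a$ and element $f$ with the same owner, create a pair consisting of a copy of $a/m$ and a parallel copy of $f$. Call the new matrix $\mathbf A'$.

Given $S$, let $X$ consist of the pairs created for $S$. A column has at most $m$ copies, so $\mathbf A'_X(\mathbf A'_X)^T\preceq\mathbf A_S\mathbf A_S^T$. Hence $\|\mathbf A'\|\le1$ and $g_\tau(X)\le h_\tau(S)$.

Given $X$, let $S$ consist of the variables all of whose columns have a copy in $X$. Then $\mathbf A_S/m$ is a submatrix of $\mathbf A'_X$. A variable outside $S$ owns a column with no copy in $X$, so each element it owns has a copy in $P-X$. Hence $g_{\tau/m}(X)\ge h_\tau(S)$. ∎

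We may also make $\mathbf M_1$ numerical, representing its classes by distinct unit vectors divided by $m$. Every nonzero singular value of a set of these columns is at least $1/m$. So no cut value changes for thresholds below $1/m$. Thus the next two theorems hold whether one or both matroids are numerical.

**Theorem 4.1.** For every fixed $C$ with $1\le C<2$, the power $C$ problem is NP-hard.

**Proof.** We reduce from maximum independent set in a graph $(W,F)$. Let $0<t\le1/3$. The variables are the vertices and the edges, and each owns one coloop of $\mathbf N$. For each edge $vv'$, the block diagonal matrix $\mathbf A$ has a block with the three columns

$$(t,0)^T/2,\qquad(1,0)^T/2,\qquad(1,t)^T/2.$$

They are owned by the edge, by $v$ and by $v'$, respectively.

The first column has length greater than $t/3$. Together with the second it has rank one. Together with the third it has $\sigma_2\le t^2/2$. The last two columns have determinant $t/4$ and $\sigma_1<3/4$, so they have $\sigma_2>t/3$.

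Let $\tau$ be $t^2$ or $t/3$. Adding an edge to $S$ never increases $h_\tau$, so assume $F\subseteq S$. By the above, a block has numerical rank two if both ends of its edge are in $S$, and one otherwise. Thus $h_\tau(S)$ equals $|F|+|W|-|S\cap W|$ plus the number of edges induced by $S\cap W$. Hence for both values of $\tau$, $h_\tau^*$ equals $|F|+|W|$ minus the size of a maximum independent set.

Apply Lemma 4.1 with $\epsilon=t/(3m)$. Since $C<2$, an inverse polynomial $t$ gives $t^2\le\epsilon^C$. Then $\mu_\epsilon\ge h_{t/3}^*=h_{t^2}^*\ge\mu_{\epsilon^C}$. So the power $C$ problem decides whether $h_{t/3}^*\ge k$. ∎

For larger powers we use chains. A *unique game* has a multigraph $(W,F)$, a label set $[1..R]$, and a permutation $\pi$ of the labels for each edge $vv'$. A labeling $L$ satisfies the edge if $L(v')=\pi(L(v))$. The Unique Games Conjecture [K] asserts that for every $\zeta>0$ there is an $R$ for which the following problem is NP-hard: distinguish games in which a fraction $1-\zeta$ of the edges can be satisfied from games in which at most a fraction $\zeta$ can.

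For a Boolean function $f$ on a hypercube, the *influence* of a bit is the probability that flipping it changes $f$ at a uniformly random point. Let $I(f)$ be the sum of the influences. Let $\mathrm{bal}(f)$ be the probability of the less frequent value of $f$. We use the following form of the Kahn–Kalai–Linial theorem [KKL; O, Section 9.6]:

> For every $p\ge1$ there is $\gamma>0$, independent of the dimension, such that any $f$ with $I(f)\le p$ and $\mathrm{bal}(f)\ge1/(4p)$ has a bit of influence at least $2\gamma$.

**Theorem 4.2.** Assuming the Unique Games Conjecture, the power $C$ problem is NP-hard for every fixed $C\ge1$.

**Proof.** Choose $q=2^b\ge2C$ and let $p=q^2(b+1)$. Take $\gamma$ as above. Put $w=\lceil2p/\gamma\rceil$, and choose $\zeta<\min\{1/w,\gamma^2/(2p^3)\}$.

Given a game, let $\Omega=[1..q]^R$ and $T=q^R$. Add coordinates modulo $q$, and write $\mathbf 1$ for the vector of ones. Encoding each coordinate by $b$ bits makes $\Omega$ a hypercube. The variables of our system are the triples $(v,x,j)\in W\times\Omega\times[1..q]$. A set $S$ of variables corresponds to Boolean functions $f_{v,j}$ on $\Omega$. The system is a direct sum of gadgets of two kinds, so $h_\tau$ is the sum of their contributions.

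A *link* between two variables has a block $(1/2,\,1/2)$ and a parallel class of two elements. Each variable owns one column and one element. For $\tau<1/2$ the link contributes two if exactly one of the variables is in $S$, and one otherwise. Its *nominal value* is one.

A *bank* on vertex $v$ has one chain for each $x\in\Omega$. In this chain $a_j$ is owned by $(v,x,j)$ and $b_j$ by $(v,x+\mathbf1,j)$. The bank also has one coloop for each variable $(v,x,j)$. Its *nominal value* is $qT$. We need two properties of a bank.

(i) At threshold $t/3$ it contributes at least $qT-T\sum_j\mathrm{bal}(f_{v,j})$. If every $f_{v,j}$ is constant this follows from Lemma 3.1(b). In general, note that each variable owns two columns and one coloop. So changing one variable changes the contribution by at most one.

(ii) Suppose that for some label $i$ and all $j$, $f_{v,j}(x)=1$ exactly when $x_i\ge j$. Then at threshold $t^q$ the bank contributes at most $qT-T/q$. Indeed the chain of $x$ receives pattern $Y_{x_i}$. By Lemma 3.1(d) the chains contribute at most $T((q+1)/2-1/q)$. The coloops contribute $T(q-1)/2$.

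For each edge $vv'$ of the game, include the following gadgets.

- For each end of the edge, include $p$ banks on it.
- For each end $v''$, each $j$, and each ordered pair $x,x'$ of neighbors in the hypercube, include a link between $(v'',x,j)$ and $(v'',x',j)$.
- For each $x$ and $j$, include $w$ links between $(v,x\circ\pi,j)$ and $(v',x,j)$, where $(x\circ\pi)_i=x_{\pi(i)}$.

Let $K_0$ be the total nominal value, and set $k=K_0-qT|F|+1$. In Lemma 4.1 take $t=1/(3m)$ and $\epsilon=t/(3m)=t^2$. Note that $t^q\le\epsilon^C$.

Suppose a labeling $L$ satisfies a fraction $1-\zeta$ of the edges. Define $f_{v,j}$ as in (ii) with $i=L(v)$. This function depends on $b$ bits, so $I(f_{v,j})\le b$. For each edge, the banks fall below their nominal value by at least $2pT/q=2q(b+1)T$. The hypercube links exceed theirs by at most $2qbT$. The remaining links have no excess if the edge is satisfied, and excess at most $wqT$ otherwise. Since $w\zeta<1$, we get $h_{t^q}^*\le K_0-qT|F|<k$. Hence $\delta_k\le\epsilon^C$.

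Conversely suppose $h_{t/3}(S)<k$ for some $S$. For an edge $vv'$ and a level $j$, let $d$ be the fraction of $x$ with $f_{v,j}(x\circ\pi)\ne f_{v',j}(x)$. Define the *gain* of the edge at level $j$ as

$$p\,\mathrm{bal}(f_{v,j})+p\,\mathrm{bal}(f_{v',j})-I(f_{v,j})-I(f_{v',j})-wd.$$

By (i), $K_0-h_{t/3}(S)$ is at most $T$ times the sum of all gains. So at some level $j$ the average gain of an edge is at least one. Fix this level. No gain exceeds $p$, so at least a fraction $1/(2p)$ of the edges have gain at least $1/2$. Call these edges *good*.

On a good edge both functions have $I\le p$, one of them has $\mathrm{bal}\ge1/(4p)$, and $d\le p/w\le\gamma/2$. So one function has a bit of influence at least $2\gamma$. The bit of the other function that corresponds to it under $\pi$ has influence at least $2\gamma-2d\ge\gamma$.

For each vertex $v$, list the labels that have a bit of influence at least $\gamma$ in $f_{v,j}$. The ends of a good edge have lists of size at most $p/\gamma$, and these lists contain labels satisfying the edge. Choose each label at random from its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $\gamma^2/(2p^3)>\zeta$.

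Thus if at most a fraction $\zeta$ can be satisfied, then $\mu_\epsilon\ge h_{t/3}^*\ge k$, that is, $\delta_k>\epsilon$. ∎

## 5. Application to Mixed Matrices.

A *mixed matrix* has the form $\mathbf Q+\mathbf T$, where $\mathbf Q$ is a matrix of constants and the nonzero entries of $\mathbf T$ are distinct variables. Its rank determines, for instance, whether an electrical network is uniquely solvable [M]. The algorithm of [GX] computes the rank when $\mathbf Q$ is known exactly. Our algorithm gives a guarantee when $\mathbf Q$ is inaccurate.

**Corollary 5.1.** Let $\mathbf Q+\mathbf T$ be an $n\times n'$ mixed matrix, with $\mathbf Q$ rational and $\|\mathbf Q\|\le1$. Let $1\le k\le n$, and let $0<\epsilon\le1/10$ be rational. In polynomial time one can reach one of the following conclusions.

(a) Some $\mathbf Q'$ with $\|\mathbf Q'-\mathbf Q\|\le8\epsilon$ has $\mathrm{rank}(\mathbf Q'+\mathbf T)<k$.

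(b) Every $\mathbf Q'$ with $\|\mathbf Q'-\mathbf Q\|\le\epsilon^{\lceil5\sqrt k\rceil}/\sqrt{n+n'}$ has $\mathrm{rank}(\mathbf Q'+\mathbf T)\ge k$.

**Proof.** The rank of $\mathbf Q+\mathbf T$ is the rank of the union of the column matroids of $[\mathbf I\ \mathbf Q]$ and $[\mathbf I\ \mathbf T]$, minus $n$ [M, Section 4.2]. Equivalently, it is the maximum cardinality of a matching between the first matroid and the dual of the second.

Take $\mathbf M_0$ numerical, with matrix $[\mathbf I\ \mathbf Q]/2$. Take $\mathbf M_1$ to be that dual, regarded as exact; its oracle is a bipartite matching computation. Run *estimate* with $C=\lceil5\sqrt k\,\rceil$.

If $K\ge k$, then $\mu_\eta\ge k$ as in Corollary 2.1, and (b) follows. Otherwise some matrix $[\mathbf I+\Delta_0\ \ \mathbf Q+\Delta_1]$ with $\|\Delta_i\|\le2\epsilon$ admits no matching of cardinality $k$. It represents the same matroid as $[\mathbf I\ \mathbf Q']$, where $\mathbf Q'=(\mathbf I+\Delta_0)^{-1}(\mathbf Q+\Delta_1)$. Now

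$$\mathbf Q'-\mathbf Q=(\mathbf I+\Delta_0)^{-1}(\Delta_1-\Delta_0\mathbf Q),$$

which has norm at most $8\epsilon$. This gives (a). ∎
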